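# A Logarithmic Barrier to a Third Power Law under the Stable-beta Buffet Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stable-beta Indian buffet process, a dish tried by $m$ of the first $n$ customers is tried by the next with probability $(m-\sigma)/(n+c)$. The total number of dishes and their popularities follow power laws, but the number of dishes per customer does not. We study this third quantity in all exchangeable processes that obey the same rule, with arbitrary dependence between dishes and an arbitrary mechanism for new ones. We prove that the tail $F$ of its limiting empirical distribution is almost surely not regularly varying with negative index, even up to constant factors. For $0<\sigma<1$ and fixed $\tau>0$, the bounds $x^{-\tau}\lesssim F(x)\lesssim x^{-\tau}(\log x)^\gamma$ are attainable if and only if $\gamma>1/\sigma$. They are compatible with an expected total of $O(n^\sigma)$ dishes if and only if, in addition, $\tau>1/\sigma$.

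## 1 Introduction

The Indian buffet process (IBP) [1] is a prior for data in which each object, or customer, has a finite set of features, or dishes. Teh and Görür [2] gave it a stability exponent $\sigma$. For $\sigma>0$ their process has two power laws that are familiar from text: $n$ customers try on the order of $n^\sigma$ dishes, and the popularities of the dishes follow Zipf's law. The number of dishes per customer, however, is Poisson. They remarked that a power law for this number looks hard to obtain from completely random measures.

In this paper we ask what can be achieved by giving up complete randomness and keeping only their rule for old dishes. Let $0\le\sigma<1$ and $c>-\sigma$. A sequence $Z_1,Z_2,\dots$ of random finite subsets of a standard Borel space is a *$(\sigma,c)$-buffet* if:

- it is infinitely exchangeable;
- for every $n$, each dish $\theta$ tried by $m_\theta\ge1$ of the first $n$ customers satisfies

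$$P(\theta\in Z_{n+1}\mid Z_1,\dots,Z_n)=\frac{m_\theta-\sigma}{n+c}.\tag{1}$$

A customer's choices may be dependent, and nothing is assumed about new dishes. The stable-beta IBP is one example. The two-parameter Chinese restaurant process, with one dish per customer, is another.

Our object of study is

$$F(x)=\lim_{n\to\infty}\tfrac1n\,\#\{i\le n:|Z_i|\ge x\}.$$

For word occurrences, $F$ describes the number of distinct words per document in one large corpus. It is random, and it should be distinguished from the prior law of $|Z_1|$, which can be made heavy-tailed just by randomizing the mass parameter of the IBP. We write $f\lesssim g$ if $f(x)\le Cg(x)$ for all large $x$, where $C$ may be random, and we put $\alpha=\mathbb E|Z_1|$.

**Theorem 1.** *Fix $0<\sigma<1$, $c>-\sigma$, $\tau>0$ and $\gamma\ge0$. There is a $(\sigma,c)$-buffet for which*

$$x^{-\tau}\lesssim F(x)\lesssim x^{-\tau}(\log x)^\gamma\tag{2}$$

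*holds with positive probability if and only if $\gamma>1/\sigma$. There is one that also has $\alpha<\infty$ if and only if $\gamma>1/\sigma$ and $\tau>1/\sigma$. In both cases we can arrange that, almost surely, (2) holds and no two dishes have the same set of customers.*

For $\sigma>0$, the condition $\alpha<\infty$ is equivalent to an expected total of $O(n^\sigma)$ dishes. We also rule out regularly varying tails with a random negative index, and we show that at $\sigma=0$ even $F(x)=x^{-\tau+o(1)}$ has probability zero for each $\tau>0$.

The closest earlier result is due to Broderick, Jordan and Pitman [3]. They named the missing behavior a Type III power law and excluded it when dishes are chosen independently given summable frequencies. Such conditional independence also holds in the models characterized in [4, 5], but it fails for general exchangeable feature allocations [6]. Dependent dishes can give much heavier tails, as in models with customer-specific intensities [7] or in the restricted IBP [8], which can prescribe the law of the row sums. Our lower bound needs no independence, and shows that any such model with an exact power law must violate (1). Our construction shows that a power law up to logarithms is compatible with (1).

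Our approach is to turn (1) into an invariance of the de Finetti measure, under which the frequency of any one dish can be resampled. This is a relative of neutrality [9] and of the link between linear prediction and conjugacy [10]. Raising the frequency of a suitable dish produces a bump in $F$, and a double counting argument shows that large bumps must recur. The construction uses the change of measure by which Pitman and Yor [11] obtain their process from a stable one. The integral tests that appear are counterparts of the classical tests for the growth of subordinators [12].

Section 2 derives the resampling identity, Section 3 proves the lower bounds, and Section 4 gives the construction. Section 5 discusses what remains open.

## 2 Resampling a Dish

By de Finetti's theorem, the $Z_i$ are iid given a random probability measure $G$ on finite sets $z$, and $F(x)=G(|z|\ge x)$. We write $G(h)$ for $\int h\,dG$. Let $p_\theta=G(z\ni\theta)$. Sums over $\theta$ run over the countably many dishes with $p_\theta>0$.

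Let $G_\theta^+$ and $G_\theta^-$ be $G$ conditioned on $\theta\in z$ and on $\theta\notin z$, and define

$$G^{\theta,u}=uG_\theta^++(1-u)G_\theta^-,\qquad L(du)=\frac{u^{-1-\sigma}(1-u)^{c+\sigma-1}}{B(1-\sigma,c+\sigma)}\,du,\qquad 0<u<1.$$

Passing from $G$ to $G^{\theta,u}$ changes the frequency of $\theta$ to $u$ and leaves $G_\theta^\pm$ unchanged. The measure $\beta(du)=uL(du)$ is the $\mathrm{Beta}(1-\sigma,c+\sigma)$ law.

**Lemma 2.** *In a $(\sigma,c)$-buffet, almost surely every dish that is tried has $0<p_\theta<1$. For all measurable $f\ge0$,*

$$\mathbb E\sum_\theta f(\theta,G)=\mathbb E\sum_\theta p_\theta\int_0^1f(\theta,G^{\theta,u})\,L(du).\tag{3}$$

*Proof.* We may assume $P(Z_1\ne\emptyset)>0$. Condition on this event, pick $\theta$ uniformly from $Z_1$, and write $\mathbb E'$ for the resulting expectation.

Given $(\theta,Z_1,\dots,Z_n)$ with $m_\theta=m$, rule (1) says that the later indicators $1\{\theta\in Z_i\}$ form a Pólya urn with initial weights $m-\sigma$ and $n-m+c+\sigma$. Their limiting frequency $p=p_\theta$ therefore has conditional law $\beta_{m-1,n-m}$, where $\beta_{a,b}(du)\propto u^a(1-u)^b\beta(du)$. In particular $0<p<1$, and exchangeability extends this to the dishes of every customer.

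For bounded measurable $g_0,\dots,g_{a+b}$, put

$$Y=g_0(\theta,Z_1)\prod_{i=1}^aG_\theta^+(g_i)\prod_{i=a+1}^{a+b}G_\theta^-(g_i).$$

Let $V$ equal $g_0(\theta,Z_1)\prod_{i=1}^{a+b}g_i(Z_{i+1})$ when $\theta$ lies in $Z_2,\dots,Z_{a+1}$ and in none of the next $b$ sets, and let $V=0$ otherwise. For bounded $\psi$, we compute $\mathbb E'[\psi(p)V]$ by conditioning first on $(G,\theta,Z_1)$ and then, instead, on $(\theta,Z_1,\dots,Z_{a+b+1})$. This gives

$$\mathbb E'[\psi(p)p^a(1-p)^bY]=\mathbb E'[V]\int\psi\,d\beta_{a,b}.$$

Hence the signed measure $\mathbb E'[Y;p\in du]$ is a multiple of $\beta$. The variables $Y$ are closed under products and generate the $\sigma$-field of $(\theta,Z_1,G_\theta^+,G_\theta^-)$. So $p$ has law $\beta$ and is independent of these four quantities. Weighting by $|Z_1|$, we obtain

$$\mathbb E\sum_{\theta\in Z_1}\frac{f(\theta,G)}{p_\theta}=\mathbb E\sum_{\theta\in Z_1}\int f(\theta,G^{\theta,u})\,\frac{\beta(du)}u.$$

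Conditioning on $G$ gives (3). ∎

Let $K_n$ be the number of dishes tried by the first $n$ customers, and $K_{n,m}$ the number tried by exactly $m\ge1$ of them. Since $\mathbb E\sum_\theta p_\theta=\alpha$, identity (3) gives

$$\mathbb EK_{n,m}=\alpha\binom nm\int u^m(1-u)^{n-m}L(du).\tag{4}$$

Thus every $(\sigma,c)$-buffet with $0<\alpha<\infty$ has exactly the expected counts of the stable-beta IBP with mass $\alpha$. We will also use the elementary bound

$$\int\min(1,yu)\,L(du)\le Cy^\sigma\qquad(y\ge0,\ \sigma>0).\tag{5}$$

## 3 The Logarithmic Barrier

In this section we prove three restrictions that hold in every $(\sigma,c)$-buffet. The first applies to any fixed target tail with at least polynomial local decay, including power-law and lognormal tails.

**Theorem 3.** *Let $F_0>0$ and $\varphi\ge2$ be deterministic functions on $[1,\infty)$. Suppose that $x^\kappa F_0(x)$ is eventually nonincreasing for some $\kappa>0$, and that $\varphi$ is nondecreasing with $\varphi(x)=x^{o(1)}$. If $F_0\lesssim F\lesssim\varphi F_0$ with positive probability, then $\sigma>0$ and*

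$$\int_1^\infty\frac{dx}{x\,\varphi(x)^\sigma}<\infty.\tag{6}$$

The second allows the target to depend on the realization.

**Theorem 4.** *Almost surely, there is no regularly varying function $g$ of negative index with $g\lesssim F\lesssim g$.*

The third concerns the tail exponent.

**Proposition 5.** *If $\sigma>0$ and $\alpha<\infty$, then $nF(n^\sigma)\to0$ in probability.*

Theorem 3 with $F_0=x^{-\tau}$ and $\varphi=2+(\log x)^\gamma$, together with Proposition 5, gives the necessity statements of Theorem 1.

### 3.1 A Summability Criterion

Divide the customers into bands $B_i=\{z:2^i\le|z|<2^{i+1}\}$. We compare the mass of each band with a reference quantity that involves only customers with far fewer dishes.

**Lemma 6.** *Fix $0<\kappa\le1$ and put $\eta=\kappa(1-\sigma)/16$. For $i\ge i_0$, take deterministic numbers $2\le\varphi_i\le2^{\eta i}$ and deterministic bounded functions $h_i(z)\ge0$ that vanish when $|z|>2^i/(32\varphi_i)$. Put*

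$$R_i=\frac{G(B_i)}{G(h_i)},\qquad \omega_i=\begin{cases}\varphi_i^{-\sigma},&\sigma>0,\\ 1/\log\varphi_i,&\sigma=0.\end{cases}$$

*Let $A$ be the set of $G$ with $G(h_i)>0$ and $R_i\le1$ for all $i\ge i_0$. Then, almost surely on the event $\{G\in A,\ F\lesssim x^{-\kappa}\}$,*

$$\sum_{i\ge i_0}\omega_i\log^+(\varphi_iR_i)<\infty.\tag{7}$$

*Proof.* Constants $C$ depend only on $\sigma$ and $c$. Write $q_i=G(B_i)$ and $r_i=G(h_i)$. For a given dish, write $q_i^\pm=G_\theta^\pm(B_i)$ and $r_i^\pm=G_\theta^\pm(h_i)$.

The frequency of $\theta$ within band $i$ is $\pi_i(\theta)=p_\theta q_i^+/q_i$, taken to be zero if $q_i=0$. When $q_i>0$,

$$2^i\le\sum_\theta\pi_i(\theta)\le2^{i+1}.\tag{8}$$

Call $\theta$ *$i$-pivotal* if $q_i^+\ge8r_i^+$ and $q_i^+\ge\varphi_ir_i^-$. This property depends only on $G_\theta^\pm$, so resampling $\theta$ does not affect it.

**Step 1: pivotal dishes account for much of a band.** We claim that, almost surely on the event in the lemma, all large $i$ with $\varphi_iR_i\ge1$ satisfy

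$$\sum_{\theta\ i\text{-pivotal}}\pi_i(\theta)\ge2^{i-1}.\tag{9}$$

The dishes with $q_i^+<8r_i^+$ contribute to (8) at most

$$\frac8{q_i}\sum_\theta p_\theta r_i^+=\frac{8\,G(|z|h_i)}{q_i}\le\frac{2^i}{4\varphi_iR_i}\le\frac{2^i}4.$$

Any other non-pivotal dish has $q_i^+\ge r_i^+$, which together with $q_i\le r_i$ forces $q_i^-\le r_i^-$. It therefore belongs to

$$U_i=\{\theta:q_i^+<\varphi_ir_i^-,\ q_i^-\le r_i^-\}.$$

Put $\varepsilon_i=2^{-\kappa i/4}$. For large $i$ we have $\varepsilon_i\le1/2$ and $F(2^{i/2})\le\varepsilon_i/2$. A dish with $p_\theta>\varepsilon_i$ then has $G(z\ni\theta,\ |z|<2^{i/2})\ge\varepsilon_i/2$. There are at most $2^{1+i/2}/\varepsilon_i=o(2^i)$ such dishes, and each contributes at most one to (8).

If $p_\theta\le\varepsilon_i$, then $q_i\ge r_i/\varphi_i\ge r_i^-/(2\varphi_i)$. The remaining non-pivotal dishes thus contribute at most

$$W_i=2\varphi_i\sum_{\theta\in U_i}1\{p_\theta\le\varepsilon_i\}\,\frac{p_\theta q_i^+}{r_i^-}.$$

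This variable is defined for every $G$. Membership of $U_i$ is unaffected by resampling $\theta$, and implies $q_i\le\varphi_ir_i^-$. By (3) and (8), for large $i$,

$$\mathbb EW_i=2\varphi_i\,\beta((0,\varepsilon_i])\,\mathbb E\sum_{\theta\in U_i}\frac{p_\theta q_i^+}{r_i^-}\le C\varphi_i^2\varepsilon_i^{1-\sigma}2^i\le C\,2^{(1-2\eta)i}.$$

Hence $\sum_i2^{-i}W_i<\infty$ almost surely, so $W_i=o(2^i)$. This proves (9).

**Step 2: raising the frequency of a pivotal dish.** Let $\ell=\ell(G)$ be the least $j\ge i_0$ with $q_j>2r_j$, or $\infty$ if there is none. Define

$$f_i(\theta,G)=1\{G\in A,\ \theta\text{ is }i\text{-pivotal}\}\,\pi_i(\theta)\log^+(\varphi_iR_i),$$

$$g_i(\theta,G)=1\{\ell\le i,\ \pi_\ell(\theta)\ge1/2\}.$$

We claim that for every $\theta$ and $G_\theta^\pm$,

$$\omega_i\int f_i(\theta,G^{\theta,u})\,L(du)\le C\int g_i(\theta,G^{\theta,u})\,L(du).\tag{10}$$

Change variables to the odds $w=u/(1-u)$. The density of $L$ becomes proportional to $w^{-1-\sigma}(1+w)^{-c}$, which is within constant factors of $w^{-1-\sigma}$ on $(0,3]$. Under $G^{\theta,u}$,

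$$R_j=\frac{q_j^-+wq_j^+}{r_j^-+wr_j^+},\qquad \pi_j(\theta)=\frac{wq_j^+}{q_j^-+wq_j^+}.$$

We may assume that $\theta$ is $i$-pivotal and that some value $w_0$ of the odds gives a measure in $A$. Then $q_i^+>0$. Put $s=r_i^-/q_i^+\le1/\varphi_i$. We have

$$R_i\ge\frac1{s/w+1/8}.$$

Membership of $A$ therefore forces $w\le8s/7$. In particular $s>0$ and $w_0<3s$.

For $w\ge3s$ the same inequality gives $R_i>2$, so $\ell\le i$. Using membership of $A$ at $w_0$ and the definition of $\ell$ at $w$, we get

$$q_\ell^-\le r_\ell^-+w_0r_\ell^+\le r_\ell^-+wr_\ell^+<\tfrac12(q_\ell^-+wq_\ell^+).$$

Thus $\pi_\ell(\theta)\ge1/2$ and $g_i=1$. Integrating over $[3s,3\varphi_is]\subset(0,3]$ gives

$$\int g_i\,dL\ge C^{-1}s^{-\sigma}\int_1^{\varphi_i}v^{-1-\sigma}dv.\tag{11}$$

For the left side of (10), put $v=\varphi_iw/s$ and $y=\varphi_iR_i$. Since $\pi_i(\theta)R_i\le w/s$, concavity of the logarithm gives

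$$\pi_i(\theta)\log^+y\le\min(1,v/y)\log(1+y)\le\log(1+v).$$

Also $f_i=0$ unless $w\le2s\le1$. Therefore

$$\int f_i\,dL\le C(\varphi_i/s)^\sigma\int_0^{2\varphi_i}\log(1+v)\,v^{-1-\sigma}dv.\tag{12}$$

If $0<\sigma<1$, the integral on the right of (11) is bounded below and the one in (12) is bounded above. If $\sigma=0$, they are $\log\varphi_i$ and $O(\log^2\varphi_i)$ respectively. In either case (10) follows.

**Step 3: double counting.** By (8), at most $2^{\ell+2}$ dishes have $\pi_\ell(\theta)\ge1/2$. So for every $G$,

$$\sum_i2^{-i}\sum_\theta g_i(\theta,G)\le8.$$

Applying (3) to $f_i$ and to $g_i$, and comparing the two by (10), we obtain

$$\mathbb E\sum_i2^{-i}\omega_i\sum_\theta f_i(\theta,G)\le8C.$$

The sum inside the expectation is thus finite almost surely. Together with (9), this gives (7). ∎

### 3.2 Fixed Target Tails

*Proof of Theorem 3.* We may assume $\kappa\le1$. Choose deterministic $M\ge1$, $y$ and $i_0$ so that, with positive probability, $G(|z|\le y)\ge1/2$ and

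$$F_0(x)/M\le F(x)\le M\varphi(x)F_0(x)\qquad(x\ge2^{i_0}).$$

Put $\delta=2^{-\kappa/2}$ and

$$a_j=\frac{F_0(2^j)}M,\qquad h_j(z)=2M^2\varphi(2^j)\,a_j\,1\{|z|\le y\},\qquad \varphi_j=\frac{2M^2\varphi(2^j)}{\delta(1-\delta)}.$$

On our event, $R_j\le1$ and $F\lesssim x^{-\kappa/2}$. After increasing $i_0$, Lemma 6 applies with $\kappa/2$ in place of $\kappa$, and $a_i\ge\delta^{-2(j-i)}a_j$ for $j\ge i\ge i_0$. Fix a realization in our event for which (7) holds.

Since $\sum_{j\ge i}G(B_j)=F(2^i)\ge a_i$, each $i\ge i_0$ has an index $j=j(i)\ge i$ with

$$G(B_j)\ge(1-\delta)\delta^{j-i}a_i\ge(1-\delta)\delta^{-(j-i)}a_j.$$

It follows that $\varphi_jR_j\ge\delta^{-(j-i+1)}$. With $C'=1/\log(1/\delta)$, this reads

$$j-i+1\le C'\log^+(\varphi_jR_j).$$

So a given $j$ equals $j(i)$ for at most $C'\log^+(\varphi_jR_j)$ values of $i$. Moreover $j-i\le C'\log\varphi_j=o(j)$, so $j(i)\le2i$ for large $i$. As $\omega_j$ is nonincreasing, (7) implies $\sum_i\omega_{2i}<\infty$.

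For $\sigma=0$ this is impossible, because $\log\varphi_{2i}=o(i)$. For $\sigma>0$ it is equivalent to (6). ∎

In particular, when $\sigma=0$ the event $F(x)=x^{-\tau+o(1)}$ is null for each $\tau>0$. Otherwise Egorov's theorem would give a deterministic nondecreasing $\psi\ge2$, with $\psi(x)=x^{o(1)}$, such that $x^{-\tau}/\psi\lesssim F\lesssim x^{-\tau}\psi$ with positive probability. This contradicts Theorem 3 with $F_0=x^{-\tau}/\psi$ and $\varphi=\psi^2$.

### 3.3 Regularly Varying Tails

*Proof of Theorem 4.* Consider a realization for which such a $g$ exists, with index $-\tau$. Then $F(x)=x^{-\tau+o(1)}$, and there is an $M\ge1$ such that for each fixed $\lambda\ge1$ and all large $x$,

$$M^{-1}\lambda^{-\tau}\le F(\lambda x)/F(x)\le M\lambda^{-\tau}.$$

Choose, in this order:

- an integer $\varphi\ge6M^2/(1-2^{-\tau/2})$;
- an integer $k$ with $2^k\ge32\varphi$ and $M2^{-k\tau}\le1/2$;
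- a rational $b$ between $2M2^{-2k\tau}$ and $3M2^{-2k\tau}$.

Let $\varphi_i=\varphi$ and $h_i(z)=b\,1\{2^{i-2k}\le|z|<2^{i-k}\}$. For large $i$, $G(h_i)/b$ lies between $F(2^{i-2k})/2$ and $F(2^{i-2k})$. Hence

$$F(2^i)\le G(h_i)\le3M^2F(2^i),$$

and in particular $R_i\le1$.

Furthermore, $G(B_i)\ge(1-2^{-\tau/2})F(2^i)$ for infinitely many $i$, since otherwise $F\gtrsim x^{-\tau/2}$. For all large such $i$ we have $\varphi R_i\ge2$, so the series (7) diverges.

The realization therefore lies in the exceptional null set of Lemma 6 for some $(\kappa,\varphi,k,b,i_0)$ with $\kappa$ rational. There are only countably many such choices. ∎

### 3.4 The Tail Exponent

*Proof of Proposition 5.* Let $D_n$ be the size of the union of those $Z_i$, $i\le n$, that have $|Z_i|\ge n^\sigma$. By (3) and (5),

$$\mathbb ED_n\le\mathbb E\sum_\theta\min\{1,\,np_\theta G_\theta^+(|z|\ge n^\sigma)\}\le Cn^\sigma\,\mathbb E\sum_\theta p_\theta\,G_\theta^+(|z|\ge n^\sigma)^\sigma.$$

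Since $\mathbb E\sum_\theta p_\theta=\alpha<\infty$, dominated convergence shows that this is $o(n^\sigma)$. By Markov's inequality,

$$\mathbb E\big[1-(1-F(n^\sigma))^n\big]=P(D_n\ge n^\sigma)\to0,$$

which proves the claim. ∎

## 4 A Buffet of Set Menus

In this section $0<\sigma<1$. We construct a buffet that attains (2) for every $\gamma>1/\sigma$.

### 4.1 Tilted Stable Weights

Let $\{(w_\theta,\theta)\}$ be a Poisson process with rate $w^{-1-\sigma}dw\,H(d\theta)$, where $H$ is diffuse and $\sigma$-finite. Write $P_0$ and $\mathbb E_0$ for its law and expectation. Given a measurable function $\rho\ge0$ on finite sets with $\rho(\emptyset)=1$, put

$$S=\sum_z\rho(z)\prod_{\theta\in z}w_\theta,\qquad G(\{z\})=\frac{\rho(z)}S\prod_{\theta\in z}w_\theta,\tag{13}$$

where $z$ ranges over finite sets of atoms. The following tool combines the tilting of [11] with the conjugacy calculation of [10].

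**Lemma 7.** *Suppose that $S<\infty$ almost surely and $\mathbb E_0S^{-c}<\infty$. Under the law $dP\propto S^{-c}dP_0$, iid draws from $G$ form a $(\sigma,c)$-buffet.*

*Proof.* Let $\psi(z_1,\dots,z_n,\theta)\ge0$ vanish unless $\theta$ lies in exactly $m\ge1$ of the sets, and suppose $\sum_\theta\psi\le1$. It suffices to show

$$\mathbb E\sum_\theta\psi(Z_1,\dots,Z_n,\theta)\,p_\theta=\frac{m-\sigma}{n+c}\,\mathbb E\sum_\theta\psi(Z_1,\dots,Z_n,\theta).$$

Expand both expectations as sums over $z_1,\dots,z_n$ using (13). The Mecke formula [13] replaces the sum over $\theta$ by an integral, against the rate measure, over a point $(w,\theta)$ added to the Poisson process.

After this addition $S=S'+wS''$, where $S'$ and $S''$ do not depend on $w$. Both are finite almost everywhere, and both are positive wherever the integrand is nonzero. The variable $w$ enters only through $p_\theta=wS''/(S'+wS'')$ and the factor

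$$w^{m-1-\sigma}(S'+wS'')^{-n-c}\,dw.$$

In the variable $u=p_\theta$, this factor is proportional to $u^{m-\sigma-1}(1-u)^{n-m+c+\sigma-1}du$. The corresponding beta law has mean $(m-\sigma)/(n+c)$. ∎

### 4.2 The Menus

For each $j\ge1$ the restaurant offers $N_j$ menus, each with $j$ courses. A customer either eats nothing, or selects one menu and takes one dish from each of its courses.

Formally, let the dishes lie on the real line with $H$ equal to Lebesgue measure, and give each course its own interval of length $\sigma/\Gamma(1-\sigma)$. The total weight $T_{jtk}$ of course $k$ on menu $(j,t)$ is then *standard stable*, meaning that its Laplace transform is $e^{-\lambda^\sigma}$. These totals are independent under $P_0$.

Fix $\tau>0$ and put

$$\Lambda(x)=\log\log(x+16),\qquad a_j=\big(j^{-1-\tau\sigma}\Lambda(j)^{1-\sigma}\big)^{1/\sigma}.$$

Let $\rho(z)=a_j/b_j$ if $z$ consists of exactly one dish from each course of a $j$-course menu, and let $\rho(z)=0$ for all other nonempty $z$. Then

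$$S=1+\sum_ja_jS_j,\qquad S_j=\frac1{b_j}\sum_{t=1}^{N_j}\prod_{k=1}^jT_{jtk},\qquad F(x)=\frac1S\sum_{j\ge x}a_jS_j\quad(x\ge1).\tag{14}$$

Fix $\nu\in(0,\sigma)$ close enough to $\sigma$ that $\nu\ge-c$ and $\sum_ja_j^\nu<\infty$. If $\tau>1/\sigma$, we can and do require $\sum_jja_j^\nu<\infty$ as well.

We take $N_j$ so large that $S_j$ is nearly stable. More precisely, Appendix A shows that $N_j$ and $b_j$ can be chosen so that

$$\sup_j\mathbb E_0S_j^\nu<\infty,\qquad P_0\big(S_j/Y_j\notin[\tfrac12,2]\big)\le2^{-j},\tag{15}$$

for iid standard stable variables $Y_j$ on an extension of the probability space.

By subadditivity, $\mathbb E_0S^\nu\le1+\sum_ja_j^\nu\mathbb E_0S_j^\nu<\infty$. Since $S\ge1$, we have $S^{-c}\le S^\nu$. Lemma 7 therefore applies, and the result is a $(\sigma,c)$-buffet.

Every course contains infinitely many dishes. So for any two dishes, some set of positive $G$-probability contains the first and not the second. Almost surely, then, no two dishes have the same customers.

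### 4.3 Power-law Properties

**Theorem 8.** *Let $\varphi\ge2$ be nondecreasing, with*

$$\int_1^\infty\frac{\Lambda(x)^{1-\sigma}}{x\,\varphi(x)^\sigma}\,dx<\infty.\tag{16}$$

*Then the buffet of set menus satisfies $x^{-\tau}\lesssim F(x)\lesssim x^{-\tau}\varphi(x)$ almost surely.*

*If $\tau>1/\sigma$, then also $\alpha<\infty$. In that case $K_n/n^\sigma$ converges in probability to a positive finite random variable, and for each $m\ge1$,*

$$\frac{K_{n,m}}{K_n}\to\frac{\sigma\,\Gamma(m-\sigma)}{\Gamma(1-\sigma)\,m!}\quad\text{in probability}.$$

The derivation is in Appendix A. Taking $\varphi=2+(\log x)^\gamma$ with $\gamma>1/\sigma$ completes the proof of Theorem 1.

## 5 Discussion

Dropping complete randomness allows a large improvement on the Poisson row sums of [2]. For $\sigma>0$, one can keep the predictive rule and both original power laws, and add a third up to a logarithmic factor, with any exponent $\tau>1/\sigma$. The rule itself then prevents the logarithm from being removed. At the value $\sigma\approx0.47$ fitted to newsgroup data in [2], both thresholds in Theorem 1 are about $2.1$.

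It matters that (1) conditions on the whole past. Draw a stable-beta process with $\sigma>0$, and let each customer take all the dishes whose mass exceeds a uniform variable of her own. Given the masses, each single dish has the same distribution of customers as in the IBP. Yet $F(k)$ is the $k$th largest mass, which is asymptotic to a constant times $k^{-1/\sigma}$.

Two questions remain. We have determined the critical power of the logarithm, but the necessary condition (6) and the sufficient condition (16) differ by a factor $(\log\log x)^{1-\sigma}$ in the integrand. Also, our construction is an existence result with no bound on the numbers $N_j$. A version suited to posterior inference would be useful.

## A Derivation of the Properties of Set Menus

We use three standard results.

- A product of independent nonnegative variables whose tails are regularly varying with index $-\sigma$ again has such a tail [14].
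- If $X\ge0$ has such a tail and $0<\sigma<1$, then $\Psi(\lambda)=-\log\mathbb Ee^{-\lambda X}$ is regularly varying at zero with index $\sigma$. For $\sigma'<\sigma$ and all large $b$, Potter's bound gives $\Psi(\lambda/b)/\Psi(1/b)\le2\lambda^{\sigma'}$ for $0<\lambda\le1$ [15].
- (Karlin's theorem [16].) Suppose a discrete distribution has $\sim Du^{-\sigma}$ atoms of mass at least $u$ as $u\to0$. Then almost surely a sample of size $n$ contains $\sim D\,\Gamma(1-\sigma)n^\sigma$ distinct values, of which $\sim D\sigma\,\Gamma(m-\sigma)n^\sigma/m!$ appear exactly $m$ times.

**The choice of $N_j$ and $b_j$.** Fix $j$, and let $\Psi$ be the Laplace exponent of a product of $j$ independent standard stable variables. Define $b_j$ by $N_j\Psi(1/b_j)=1$. The Laplace exponent of $S_j$ is $\Psi(\lambda/b_j)/\Psi(1/b_j)$, which tends to $\lambda^\sigma$ as $N_j\to\infty$. So $S_j$ converges in law to a standard stable variable.

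For large $N_j$, the quantile coupling therefore gives the second part of (15). These couplings are independent over $j$. The first part follows from Potter's bound with $\sigma'=(\sigma+\nu)/2$:

$$\mathbb E_0S_j^\nu=\frac\nu{\Gamma(1-\nu)}\int_0^\infty\frac{1-\mathbb E_0e^{-\lambda S_j}}{\lambda^{1+\nu}}\,d\lambda\le\frac\nu{\Gamma(1-\nu)}\int_0^\infty\frac{\min(1,2\lambda^{\sigma'})}{\lambda^{1+\nu}}\,d\lambda<\infty.$$

**The tail.** Since $P$ and $P_0$ are equivalent, we may work under $P_0$. By (14), (15) and the Borel–Cantelli lemma, $F$ is almost surely within constant factors of $V(x)=\sum_{j\ge x}a_jY_j$ for large $x$. By stability, $V(x)$ has the law of $t(x)^{1/\sigma}Y_1$, where

$$t(x)=\sum_{j\ge x}a_j^\sigma\asymp x^{-\tau\sigma}\Lambda(x)^{1-\sigma}.$$

A standard stable variable satisfies $P_0(Y_1>y)\le Cy^{-\sigma}$ and

$$P_0(Y_1\le y)\le\inf_{\lambda>0}e^{\lambda y-\lambda^\sigma}=\exp(-c_1y^{-\sigma/(1-\sigma)})$$

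for some $c_1>0$. Hence, for some $c_2>0$,

$$P_0\big(V(2^i)\le\varepsilon2^{-i\tau}\big)\le\exp\big(-c_2\varepsilon^{-\sigma/(1-\sigma)}\Lambda(2^i)\big),$$

$$P_0\big(V(2^i)>2^{-i\tau}\varphi(2^i)\big)\le C\Lambda(2^i)^{1-\sigma}\varphi(2^i)^{-\sigma}.$$

Since $\Lambda(2^i)\sim\log i$, the first bound is summable for small $\varepsilon$. The second is summable by (16). The Borel–Cantelli lemma and the monotonicity of $V$ and $\varphi$ give $x^{-\tau}\lesssim V(x)\lesssim x^{-\tau}\varphi(x)$.

**The mean.** Let $\tau>1/\sigma$. Since $S\ge\max(1,a_jS_j)$ and $-c\le\nu<1$,

$$a_jS_jS^{-1-c}\le a_jS_jS^{\nu-1}\le(a_jS_j)^\nu.$$

Therefore

$$\alpha=\frac{\sum_jj\,\mathbb E_0[a_jS_jS^{-1-c}]}{\mathbb E_0S^{-c}}\le C\sum_jja_j^\nu<\infty.$$

**The dish counts.** Within one course, the frequencies $p_\theta$ are a common positive multiple of the weights $w_\theta$. By the law of large numbers for Poisson processes, the number of them that are at least $u$ is almost surely asymptotic to a positive multiple of $u^{-\sigma}$.

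Each customer takes at most one dish from the course. Karlin's theorem thus applies given $G$, with "no dish" as one extra value. Summing over the finitely many courses on menus with $j\le I$ gives the claimed limits for those dishes.

By (3) and (5), the expected number of dishes that the first $n$ customers try from the remaining menus is at most

$$Cn^\sigma\,\mathbb E\big[|Z_1|;\ |Z_1|>I\big].$$

Because $\alpha<\infty$, the coefficient of $n^\sigma$ tends to zero as $I\to\infty$. The limits of the truncated counts divided by $n^\sigma$ increase with $I$, and their expectations are bounded by Fatou's lemma and (4). Letting $I\to\infty$ gives both convergences in probability. ∎
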